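\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{lmodern,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\pn}[2]{\|#1\|_{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Sharp $p$-Bures--Wasserstein quadrilateral inequalities]
{Sharp $p$-Bures--Wasserstein quadrilateral inequalities via $4\times4$ block matrices\\[0.5ex]
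(with a two-sample variance inequality)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $1\le p\le2$, replacing each block of a positive semidefinite $3\times3$
block matrix by the $p$th power of its Schatten $p$-norm preserves positivity.
With four blocks and $p<2$ it does not.  We prove a sharp four-block inequality
that contains the three-block theorem.  As a consequence, in every
$p$-Bures--Wasserstein quadrilateral the sum of the squared sides is at least
$2-2^{1-p/2}$ times the sum of the squared diagonals.  This constant is optimal
in each dimension $n\ge2$, and we find all admissible pairs of weights on the
two diagonals.  The proof rests on a weighted extension of Audenaert's norm
compression inequality.  We also prove a two-sample variance inequality whose
constant $p-1$ is the best one independent of the dimension.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
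Throughout, $1\le p\le2$ and $t:=p/2$.  The symbol $\pn{\cdot}{p}$ stands for
the Schatten norm, and $\pp_n$ for the complex positive semidefinite matrices of
order $n$.  The \emph{affinity} and the \emph{$p$-Bures--Wasserstein distance}
of $A,B\in\pp_n$ are
\begin{equation}\label{eq:def}
  \Phi_p(A,B):=\pn{A^{1/2}B^{1/2}}{p}^p,
  \qquad
  D_p(A,B):=\bigl(\tr A^p+\tr B^p-2\Phi_p(A,B)\bigr)^{1/2}.
\end{equation}
The \emph{compression} of a block matrix $\mathbf H=[H_{ij}]\succeq0$ is the
scalar matrix $h=[h_{ij}]$ with $h_{ij}:=\pn{H_{ij}}{p}^p$.
\citet{sra} and \citet{vo} independently proved that $h\succeq0$ when there are
three block rows, and that $D_p$ is a metric.  This settled a conjecture of
\citet{lvd}, whose case $p=1$ is due to \citet{drury}.  We refer to it as the
\emph{LvD theorem}.

Neither $p$ nor the number of blocks can be increased.  The theorem fails for
$p>2$, and for $p<2$ it fails with four scalar blocks; see
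\citet[Theorem~1.3 and Remark~2.4]{vo} and, for $p=1$, \citet{fmrz}.  We ask
how much of it survives with four blocks.  Positivity there would give the
Euclidean quadrilateral inequality, which is \eqref{eq:quad} below with
$\alpha=\beta=1$.  Our main result determines the coefficients that are
actually possible.

\begin{theorem}[Quadrilateral inequality]\label{thm:main}
Let $1\le p\le2$, $n\ge2$ and $\alpha,\beta\ge0$.  The inequality
\begin{equation}\label{eq:quad}
  \sum_{i=1}^2\sum_{j=3}^4D_p(A_i,A_j)^2
  \ \ge\ \alpha D_p(A_1,A_2)^2+\beta D_p(A_3,A_4)^2
\end{equation}
holds for all $A_1,\dots,A_4\in\pp_n$ if and only if
\begin{equation}\label{eq:region}
  \alpha\le1,\qquad\beta\le1,\qquad(2-\alpha)(2-\beta)\ge2^{2-p}.
\end{equation}
In particular, the best common value of $\alpha$ and $\beta$ is $2-2^{1-p/2}$.
\end{theorem}

The triangle inequality alone gives $\alpha=\beta=1/2$.  The reverse
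Araki--Lieb--Thirring inequality of \citet{irs} gives $\alpha=\beta=p/2$
(Section~\ref{sec:notation}), which is still $1/2$ for the Bures--Wasserstein
distance $D_1$.  The optimal value $2-\sqrt2$ appears to be new even in this
classical case.

The proof treats the two diagonals separately.  On each, a block diagonal
weight moves the problem from the Schatten $p$-norm to a Schatten $r$-norm.
Primes on exponents denote H\"older conjugates.

\begin{theorem}[Weighted compression inequality]\label{thm:weighted}
Let $1\le p<r<p'$ and put $\varepsilon_r:=\frac1{2p}-\frac1{2r}$.  For a block
matrix $G=[G_{ij}]_{i,j=1}^2\succ0$, set
\[
  N_r(G):=\pn{G_{11}}{p}^p+\pn{G_{22}}{p}^p+2\bigl(2^{p/r'}-1\bigr)\pn{G_{12}}{p}^p .
\]
There is a block diagonal matrix $\Omega=\Omega_1\oplus\Omega_2\succ0$ such that
\begin{equation}\label{eq:weighted}
  \pn{\Omega^{-\varepsilon_r}G\,\Omega^{-\varepsilon_r}}{r}^r
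  \ \le\ \tr\Omega\ \le\ N_r(G).
\end{equation}
\end{theorem}

By H\"older, \eqref{eq:weighted} implies $\pn Gp^p\le N_r(G)$.  As
$r\downarrow p$ this becomes the inequality
\begin{equation}\label{eq:audenaert}
  \pn Gp^p\le\pn{G_{11}}{p}^p+\pn{G_{22}}{p}^p+(2^p-2)\pn{G_{12}}{p}^p
\end{equation}
of \citet{aud}.  Minimizing over such weights is the way \citet{pisier}
defines vector-valued Schatten norms, but we need no results from that theory.

\medskip\noindent\emph{\textbf{Four blocks.}}
Using Theorem~\ref{thm:weighted} with conjugate exponents on the two diagonals
gives the block form of Theorem~\ref{thm:main}.

\begin{theorem}[Four-block inequality]\label{thm:four}
Let $1\le p\le2$, and let $h$ be the compression of
$[H_{ij}]_{i,j=1}^4\succeq0$, with diagonal blocks of any finite sizes.  If
$a,b\ge1$ and $ab=2^{2-p}$, then
\begin{equation}\label{eq:four}
  (h_{13}+h_{14}+h_{23}+h_{24})^2
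  \le\bigl(a(h_{11}+h_{22})+2(2-a)h_{12}\bigr)
     \bigl(b(h_{33}+h_{44})+2(2-b)h_{34}\bigr).
\end{equation}
\end{theorem}

Repeating a block in \eqref{eq:four} recovers the LvD theorem
(Remark~\ref{rem:lvd}), which is not used in the proof.  The family
\eqref{eq:four} also characterizes the compressions that are invariant under
the swaps $1\leftrightarrow2$ and $3\leftrightarrow4$
(Theorem~\ref{thm:range}).

\subsection{Many points}
For a finitely supported probability measure $\mu$ on $\pp_n$, let
$V(\mu):=\frac12\iint D_p^2\,d\mu\,d\mu$.  The variance inequality of
\citet[Theorem~C.4]{sra} states that
\begin{equation}\label{eq:variance}
  \int D_p(A,B)^2\,d\nu(B)\ge V(\nu)
\end{equation}
for every such measure $\nu$ and every $A\in\pp_n$.  When $A$ is random too,
part of its variance can be added on the right.

\begin{theorem}[Two-sample variance inequality]\label{thm:two-sample}
For $1\le p\le2$ and finitely supported probability measures $\mu,\nu$ on $\pp_n$,
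\begin{equation}\label{eq:two-sample}
  \iint D_p(A,B)^2\,d\mu(A)\,d\nu(B)\ \ge\ (p-1)V(\mu)+V(\nu).
\end{equation}
No constant larger than $p-1$ is valid for all $n$.
\end{theorem}

For uniform measures on two points, Theorem~\ref{thm:main} gives the constant
$2-2^{2-p}$ instead, which is larger when $1<p<2$.  We also show that at $p=1$,
with any number of blocks, the least eigenvalue of $h$ is at least
$-\frac18\tr h$, and that $\frac18$ is optimal (Proposition~\ref{prop:many}).

\subsection{Notation and elementary facts}\label{sec:notation}
Complex powers of a semidefinite matrix are taken on its support.  Every
$\mathbf H\succeq0$ can be written as $H_{ij}=X_i^*X_j$, and then
$h_{ij}=\Phi_p(X_iX_i^*,X_jX_j^*)$ by polar decomposition.  Compressions and
matrices of affinities are therefore the same objects.  Taking direct sums of
blocks and rescaling the $X_i$ shows that, for a fixed number of blocks, they
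form a convex cone invariant under congruence by nonnegative diagonal matrices.

The Araki--Lieb--Thirring inequality \citep{araki} and its reverse
\citep[Theorem~2.1]{irs} give
\begin{equation}\label{eq:alt}
  \tr A^tB^t\le\Phi_p(A,B)\le(\tr A^tB^t)^t\,(\tr A^p\tr B^p)^{(1-t)/2}.
\end{equation}
Hence $t\pn{A^t-B^t}{2}^2\le D_p(A,B)^2\le\pn{A^t-B^t}{2}^2$, which is the
source of the value $p/2$ above.

We use the \emph{three-lines theorem} for Schatten norms \citep{simon} in the
following form.  Let $F$ be a bounded analytic matrix function on
$\sigma_0\le\real z\le\sigma_1$, with $\pn{F(z)}{q_k}\le L_k$ on
$\real z=\sigma_k$, where $1\le q_k\le\infty$ and $k=0,1$.  Then, for
$0\le\theta\le1$,
\begin{equation}\label{eq:three-lines}
  \pn{F((1-\theta)\sigma_0+\theta\sigma_1)}{q}\le L_0^{1-\theta}L_1^\theta,
  \qquad \frac1q=\frac{1-\theta}{q_0}+\frac\theta{q_1}.
\end{equation}

\section{The weighted compression inequality}\label{sec:weighted}

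We switch on the off-diagonal part of $G$ gradually and follow the best weight.
Its optimality condition bounds the rate at which its trace can grow.

Fix $u\in(p,2]$.  For Hermitian $B,C$ with $B\succeq\pm C$ and for
$0\le s\le1$, define a matrix $W_s(B,C)$ and a number $M(s)$ in one of two ways:
\begin{align*}
  \text{(I)}\quad W_s(B,C)&:=\tfrac12\bigl[(B+sC)^u+(B-sC)^u\bigr],&
  M(s)&:=\tfrac12\bigl[(1+s)^u+(1-s)^u\bigr];\\
  \text{(II)}\quad W_s(B,C)&:=B^u+s|C|^u,& M(s)&:=1+s.
\end{align*}
Case (I) will serve for $r\le2$ and case (II) for $r>2$.  In both, $M$ is
continuous and increasing, $M(0)=1$, and $W_s(|C|,C)=M(s)|C|^u$.

\begin{lemma}[Two comparisons]\label{lem:comparison}
In either case, if $B\succeq\pm C$ and $0\le s<\bar s\le1$, then
\begin{align}
  W_s(B,C)^{1/u}&\succeq\pm M(s)^{1/u}C,\label{eq:order}\\
  \tr W_{\bar s}(B,C)-\tr W_s(B,C)&\le\bigl(M(\bar s)-M(s)\bigr)\pn Cu^u.\label{eq:increment}
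\end{align}
\end{lemma}

\begin{proof}
The matrix $W_s/M(s)$ is a convex combination of $Y_+^u$ and $Y_-^u$, where
$Y_\pm=(B\pm sC)/(1\pm s)$ in case (I), and $Y_+=B$, $Y_-=|C|$ in case (II).
These matrices satisfy $Y_\pm\succeq0$ and $Y_\pm\succeq C$.  Operator concavity
of $x^{1/u}$ \citep{bhatia} therefore gives $(W_s/M(s))^{1/u}\succeq C$.  Since
$W_s$ is even in $C$, \eqref{eq:order} follows.

Inequality \eqref{eq:increment} is an identity in case (II), and in case (I)
with $u=2$.  Consider case (I) with $u<2$.  By scaling, there is $c_u>0$ with
\[
  x^u=c_u\int_0^\infty\Bigl[\frac x\lambda-\log\Bigl(1+\frac x\lambda\Bigr)\Bigr]
  \lambda^{u-1}\,d\lambda\qquad(x\ge0).
\]
Put $C_\lambda:=(B+\lambda I)^{-1/2}C(B+\lambda I)^{-1/2}$, whose spectrum lies
in $(-1,1)$.  From
$\det(\lambda I+B\pm sC)=\det(\lambda I+B)\det(I\pm sC_\lambda)$ we obtain
\begin{equation}\label{eq:logdet}
  \tr W_{\bar s}-\tr W_s=\frac{c_u}2\int_0^\infty\tr\phi(|C_\lambda|)\,\lambda^{u-1}\,d\lambda,
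  \qquad\phi(x):=\log\frac{1-s^2x^2}{1-\bar s^2x^2}.
\end{equation}
The function $\phi$ is increasing on $[0,1)$.

Let $c_j$ be the eigenvalues of $C$, and let $0<\xi<1$.  By Sylvester's law of
inertia, the number of eigenvalues of $C_\lambda$ above $\xi$ equals the number
of positive eigenvalues of $C-\xi(B+\lambda I)$.  As $B\succeq C$, this matrix
is at most $(1-\xi)C-\xi\lambda I$.  So that number is at most
\[
  \#\{j:(1-\xi)c_j>\xi\lambda\}=\#\{j:c_j/(|c_j|+\lambda)>\xi\},
\]
which is its value for $B=|C|$.  The same argument applies to $-C$.  Thus
replacing $B$ by $|C|$ does not decrease any of the ordered singular values of
$C_\lambda$, and so does not decrease \eqref{eq:logdet}.  For $B=|C|$,
\eqref{eq:increment} is an equality.
\end{proof}

From now on $G=B+C\succ0$, where $B=G_{11}\oplus G_{22}$ and $C$ is the
off-diagonal part.  Conjugation by $J:=I\oplus(-I)$ fixes $B$ and changes the
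sign of $C$, so $B\succeq\pm C$.  Also $\pn Cp^p=2\pn{G_{12}}{p}^p$.  A
\emph{weight} is a block diagonal matrix $\Omega\succ0$.  With
$\eta:=\varepsilon_u=\frac1{2p}-\frac1{2u}$, write
$Y_\Omega:=\Omega^{-\eta}Y\Omega^{-\eta}$.  Then $B_\Omega$ is block diagonal,
$C_\Omega$ is off-diagonal, and $B_\Omega\succeq\pm C_\Omega$.  The matrix
$W_s(B_\Omega,C_\Omega)$ commutes with $J$, so it is block diagonal.  Define
\[
  \Ec_s(\Omega):=\frac pu\tr W_s(B_\Omega,C_\Omega)+\Bigl(1-\frac pu\Bigr)\tr\Omega,
  \qquad\psi(s):=\inf_{\Omega}\Ec_s(\Omega),
\]
the infimum being over all weights.

\begin{lemma}[The optimal weight]\label{lem:euler}
In either case and for $0\le s\le1$, the infimum is attained.  Every minimizer
satisfies
\begin{equation}\label{eq:euler}
  W_s(B_\Omega,C_\Omega)=\Omega,\qquad\psi(s)=\tr\Omega .
\end{equation}
\end{lemma}

\begin{proof}
We have $\tr W_s(B_\Omega,C_\Omega)\ge\tr B_\Omega^u
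\ge\lambda_{\min}(B)^u\tr\Omega^{-2\eta u}$, using convexity of the trace power
in case (I).  Hence $\Ec_s$ tends to infinity when an eigenvalue of $\Omega$
tends to $0$ or to $\infty$, and a minimizer $\Omega$ exists.

Let $K$ be Hermitian and block diagonal.  For real $\xi$, put
$Z:=e^{\xi K}\Omega^{-\eta}$ and consider the weight
$\Omega(\xi):=|Z|^{-1/\eta}$.  By the polar decomposition of $Z$, the matrix
$Y_{\Omega(\xi)}$ is unitarily equivalent to $ZYZ^*=e^{\xi K}Y_\Omega e^{\xi K}$,
and
\[
  \tr\Omega(\xi)=\tr\bigl(e^{\xi K}\Omega^{-2\eta}e^{\xi K}\bigr)^{-1/(2\eta)}.
\]
Differentiating under the trace gives
\[
  \frac d{d\xi}\Big|_{\xi=0}\tr\bigl|e^{\xi K}Ye^{\xi K}\bigr|^v=2v\tr K|Y|^v
\]
for Hermitian $Y$ and $v>1$, and also for $Y\succ0$ and any real $v$.  Since
$1-p/u=2p\eta$, we find
\[
  0=\frac d{d\xi}\Big|_{\xi=0}\Ec_s(\Omega(\xi))
   =2p\tr K\bigl(W_s(B_\Omega,C_\Omega)-\Omega\bigr).
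\]
The last bracket is itself an admissible $K$, so it vanishes.  The value of
$\psi(s)$ follows.
\end{proof}

\begin{prop}[Growth of the optimal weight]\label{prop:growth}
In either case,
\begin{equation}\label{eq:growth}
  \psi(1)\le\pn Bp^p+\bigl(M(1)^{p/u}-1\bigr)\pn Cp^p .
\end{equation}
\end{prop}

\begin{proof}
The weight $\Omega=B^p$ has $B_\Omega=B^{p/u}$, so $\psi(0)\le\pn Bp^p$.

Let $0\le s<\bar s\le1$, and let $\Omega$ minimize $\Ec_s$.  By
\eqref{eq:euler} and \eqref{eq:order}, the matrix
$T:=\Omega^{-1/(2u)}C_\Omega\Omega^{-1/(2u)}$ satisfies
$\pn T\infty\le M(s)^{-1/u}$.  Consider
\[
  F(z):=\Omega^{z/(2p)}\,T\,\Omega^{z/(2p)},\qquad0\le\real z\le1 .
\]
Here $F(0)=T$, $F(p/u)=C_\Omega$ and $F(1)=C$, and the singular values of
$F(z)$ depend only on $\real z$.  So \eqref{eq:three-lines}, with $q_0=\infty$
and $q_1=p$, gives
\begin{equation}\label{eq:C-bound}
  \pn{C_\Omega}{u}^u\le\pn T\infty^{u-p}\pn Cp^p\le M(s)^{p/u-1}\pn Cp^p .
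\end{equation}
Now use the same weight at $\bar s$.  By \eqref{eq:increment} and
\eqref{eq:C-bound},
\[
  \psi(\bar s)-\psi(s)\le\Ec_{\bar s}(\Omega)-\Ec_s(\Omega)
  \le\frac pu\,M(s)^{p/u-1}\bigl(M(\bar s)-M(s)\bigr)\pn Cp^p .
\]
Sum over a partition of $[0,1]$.  As its mesh tends to zero, the coefficient of
$\pn Cp^p$ tends to $\frac pu\int_1^{M(1)}x^{p/u-1}\,dx=M(1)^{p/u}-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weighted}}]
If $r\le2$, take case (I) with $u=r$.  If $r>2$, take case (II) with $u=r'$.
Either way $p<u\le2$ and $M(1)^{p/u}=2^{p/r'}$.  Let $\Omega$ minimize $\Ec_1$.
Then \eqref{eq:euler} and \eqref{eq:growth} give $\tr\Omega\le N_r(G)$.

In case (I), the matrices $B_\Omega\pm C_\Omega$ are conjugate under $J$.
Taking traces in \eqref{eq:euler} gives $\pn{G_\Omega}{r}^r=\tr\Omega$, as
required.

In case (II), equation \eqref{eq:euler} reads $\Omega=B_\Omega^u+|C_\Omega|^u$.
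We need a weighted Clarkson inequality, and we prove it with a row contraction
as in \citet[Section~2]{sra}.  Put $U:=\sgn C_\Omega$ and
\[
  F(z):=\Omega^{1/2-z}\bigl(B_\Omega^{uz}+U|C_\Omega|^{uz}\bigr)\Omega^{1/2-z},
  \qquad\tfrac12\le\real z\le1 .
\]
The first summand is block diagonal.  The second is an odd function of
$C_\Omega$, hence off-diagonal.  On $\real z=\frac12$ the outer factors are
unitary, so $\pn{F(z)}{2}^2=\tr B_\Omega^u+\tr|C_\Omega|^u=\tr\Omega$.  For
$z=1+iy$,
\[
  F(z)=\Omega^{-iy}R\bigl(B_\Omega^{iuy}\oplus U|C_\Omega|^{iuy}\bigr)R^*\Omega^{-iy},
  \qquad R:=\Omega^{-1/2}\bigl[\,B_\Omega^{u/2}\ \ |C_\Omega|^{u/2}\,\bigr].
\]
As $RR^*=I$, we get $\pn{F(z)}{\infty}\le1$.  Apply \eqref{eq:three-lines} with
$\theta=2/u-1$, for which $(1-\theta)/2=1/r$.  The result is
$\pn{F(1/u)}{r}^r\le\tr\Omega$.  Finally,
$\eta+\frac1u-\frac12=\varepsilon_r$, so
$F(1/u)=\Omega^{-\varepsilon_r}G\,\Omega^{-\varepsilon_r}$.
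\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

We first prove the block inequality, then give its extremal example and
translate both into distances.

\subsection{The four-block inequality}
The use of H\"older's inequality below follows the proof of the reverse
inequality in \eqref{eq:alt}.  The gain comes from choosing each weight with
knowledge of the opposite vertex of the quadrilateral.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:four}}]
By continuity, we may assume $p<2$, $a,b>1$ and $\mathbf H\succ0$.  There is
then an $r\in(p,p')$ with
\[
  a=2^{1-p/r'},\qquad b=2^{1-p/r}.
\]
Apply Theorem~\ref{thm:weighted} to $[H_{ij}]_{i,j=1}^2$ with exponent $r$, and
to $[H_{ij}]_{i,j=3}^4$ with exponent $r'$.  Call the weights
$\Omega_1\oplus\Omega_2$ and $\Omega_3\oplus\Omega_4$, and call the right sides
of \eqref{eq:weighted} $P$ and $Q$, respectively.  The two factors on the right
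of \eqref{eq:four} are $aP$ and $bQ$.

Write $H_{ij}=X_i^*X_j$, $\varepsilon:=\varepsilon_r$ and
$\delta:=\varepsilon_{r'}$, so that $\varepsilon+\frac12+\delta=\frac1p$.  For
the rest of the proof, $i\in\{1,2\}$ and $j\in\{3,4\}$.  Set
$Y_i:=X_i\Omega_i^{-\varepsilon}$ and $Y_j:=X_j\Omega_j^{-\delta}$.  The matrix
$\sum_iY_iY_i^*$ has the same nonzero eigenvalues as
$[Y_1\ Y_2]^*[Y_1\ Y_2]$, which is the weighted matrix in \eqref{eq:weighted}.
The same holds for $\sum_jY_jY_j^*$.  Therefore
\begin{equation}\label{eq:hs}
  \sum_{i,j}\pn{Y_i^*Y_j}{2}^2
  =\tr\Bigl[\Bigl(\sum_iY_iY_i^*\Bigr)\Bigl(\sum_jY_jY_j^*\Bigr)\Bigr]
  \le P^{1/r}Q^{1/r'}.
\end{equation}
Since $H_{ij}=\Omega_i^\varepsilon\,Y_i^*Y_j\,\Omega_j^\delta$, H\"older's
inequality for Schatten norms gives
\[
  h_{ij}\le(\tr\Omega_i)^{p\varepsilon}\bigl(\pn{Y_i^*Y_j}{2}^2\bigr)^{p/2}(\tr\Omega_j)^{p\delta}.
\]
The three exponents add up to one.  Summing over the four pairs $(i,j)$ with
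the scalar H\"older inequality and \eqref{eq:hs},
\[
  \sum_{i,j}h_{ij}
  \le(2P)^{p\varepsilon}\bigl(P^{1/r}Q^{1/r'}\bigr)^{p/2}(2Q)^{p\delta}
  =2^{1-p/2}\sqrt{PQ}=\sqrt{aP\cdot bQ}.\qedhere
\]
\end{proof}

\subsection{From blocks to distances}
The extremal configuration is the familiar counterexample to four-block
positivity; see \citet[Remark~2.4]{vo}.

\begin{example}[Two unbiased bases of the plane]\label{ex:mub}
Let $v_1,v_2$ be orthonormal, and let $v_3,v_4:=(v_1\pm v_2)/\sqrt2$.  For
$\lambda>0$, take $A_i=v_iv_i^*$ for $i=1,2$ and $A_j=\lambda^{2/p}v_jv_j^*$
for $j=3,4$.  Each pair has affinity zero, and the four cross affinities equal
$2^{-p/2}\lambda$.  Thus
\[
  D_p(A_1,A_2)^2=2,\qquad D_p(A_3,A_4)^2=2\lambda^2,\qquad
  D_p(A_i,A_j)^2=1+\lambda^2-2^{1-p/2}\lambda .
\]
Equality holds in \eqref{eq:four} for all admissible $a,b$.
\end{example}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
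Assume \eqref{eq:region}.  After increasing $\alpha$ and $\beta$ within
$[0,1]$, we may suppose that $a:=2-\alpha$ and $b:=2-\beta$ satisfy
$ab=2^{2-p}$.  Take $H_{ij}=A_i^{1/2}A_j^{1/2}$.  By \eqref{eq:def}, the left
side of \eqref{eq:quad} minus its right side is the sum of the two factors on
the right of \eqref{eq:four}, minus $2(h_{13}+h_{14}+h_{23}+h_{24})$.  This is
nonnegative by \eqref{eq:four} and the arithmetic--geometric mean inequality.

Conversely, assume \eqref{eq:quad}.  The choice $A_1=0$, $A_2=2^{2/p}I$,
$A_3=A_4=I$ gives $\alpha\le1$, and symmetrically $\beta\le1$.
Example~\ref{ex:mub} gives
\[
  (2-\alpha)+(2-\beta)\lambda^2\ge2\cdot2^{1-p/2}\lambda\qquad(\lambda>0),
\]
which forces $(2-\alpha)(2-\beta)\ge2^{2-p}$.
\end{proof}

\begin{corr}[Distortion of the four-cycle]\label{cor:cycle}
For $1\le p\le2$ and $n\ge2$, the least bi-Lipschitz distortion of the
four-cycle, with its graph metric, in $(\pp_n,D_p)$ is $2\sqrt{1-2^{-p/2}}$.
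\end{corr}

\begin{proof}
Rescale an embedding of distortion $L$ so that the diagonals are at least $2$
and the sides at most $L$.  Then $4L^2\ge8(2-2^{1-p/2})$ by
Theorem~\ref{thm:main}.  Example~\ref{ex:mub} with $\lambda=1$ attains this
bound.
\end{proof}

\section{The LvD problem with four blocks}\label{sec:lvd}

\begin{rmk}[Recovering three blocks]\label{rem:lvd}
With $X_1=X_2$ and $b=1$, inequality \eqref{eq:four} becomes
\[
  (h_{13}+h_{14})^2\le h_{11}(h_{33}+h_{44}+2h_{34}).
\]
So the quadratic form of any three-block compression is nonnegative at
$(-1,1,1)$.  Permuting and rescaling the blocks extends this to every real
vector with mixed signs, and the remaining vectors are trivial.  This is the
LvD theorem.  In the other direction, the two endpoint cases $a=1$ and $b=1$ of
\eqref{eq:four} can be deduced from the LvD theorem, \eqref{eq:audenaert}, and
concavity of $\Phi_p$ in each argument.  Averaging the two resulting cases of
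\eqref{eq:quad} gives $\alpha=\beta=(3-2^{2-p})/2$, which is not optimal for
any $p<2$.
\end{rmk}

\begin{corr}[The least diagonal correction]\label{cor:diagonal}
For $1\le p\le2$, every four-block compression satisfies
\[
  h+(2^{1-p/2}-1)\diag(h_{11},\dots,h_{44})\succeq0,
\]
and the coefficient cannot be decreased.
\end{corr}

\begin{proof}
After rescaling the blocks, it suffices to test vectors with entries $\pm1$.
For two signs of each kind, use \eqref{eq:four} with $a=b=2^{1-p/2}$ and the
bound $2-a\le1$.  For one sign against three, the quadratic form of $h$ itself
is nonnegative, because $(\sum_{j>1}h_{1j})^2\le h_{11}\sum_{i,j>1}h_{ij}$; see
\citet[Proposition~C.3]{sra} or \citet[Proposition~2.3]{vo}.  Equal signs are
trivial.  In Example~\ref{ex:mub} with $\lambda=1$, the matrix $h$ has unit
diagonal and the eigenvalue $1-2^{1-p/2}$.
\end{proof}

For compressions with the symmetry of \eqref{eq:four}, no further inequality is
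needed.

\begin{theorem}[Symmetric compressions]\label{thm:range}
Let $1\le p\le2$ and $x,y,\bar x,\bar y,z\ge0$.  The matrix
\begin{equation}\label{eq:pattern}
  \begin{bmatrix}
    x+y&x&z&z\\ x&x+y&z&z\\
    z&z&\bar x+\bar y&\bar x\\ z&z&\bar x&\bar x+\bar y
  \end{bmatrix}
\end{equation}
is a compression if and only if
\begin{equation}\label{eq:range}
  z^2\le\Bigl(x+\frac a2y\Bigr)\Bigl(\bar x+\frac b2\bar y\Bigr)
  \qquad\text{whenever }a,b\ge1\text{ and }ab=2^{2-p}.
\end{equation}
\end{theorem}

Since $h_{ij}^2\le h_{ii}h_{jj}$, every compression invariant under both swaps
has the form \eqref{eq:pattern}.

\begin{proof}
Condition \eqref{eq:range} is \eqref{eq:four} divided by $16$, so it is
necessary.  For sufficiency, denote \eqref{eq:pattern} by
$(x,y;\bar x,\bar y;z)$.  For all $\xi,\zeta\ge0$, the matrices
\begin{gather*}
  R_1(\xi,\zeta):=(\xi,0;\zeta,0;\sqrt{\xi\zeta}),\qquad
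  R_2(\xi,\zeta):=(0,\xi;\zeta,0;\sqrt{\xi\zeta/2}),\\
  R_3(\xi,\zeta):=(0,\xi;0,\zeta;2^{-p/2}\sqrt{\xi\zeta})
\end{gather*}
are compressions.  Indeed, $cc^{\mathsf T}$ is a compression for every
nonnegative vector $c$.  The matrix $R_1$ is of this form, and $R_2$ is the sum
of two such matrices, with $c=(\sqrt\xi,0,\sqrt{\zeta/2},\sqrt{\zeta/2})$ and
$c=(0,\sqrt\xi,\sqrt{\zeta/2},\sqrt{\zeta/2})$.  The matrix $R_3$ is a
rescaling of Example~\ref{ex:mub}.

Fix $x,y,\bar x,\bar y$.  The value $z=0$ is realized by a sum of these
matrices with $\xi\zeta=0$.  By convexity, it remains to realize a value of $z$
that gives equality in \eqref{eq:range} for some admissible $a,b$.  Put
$\tau:=2^{2-p}$.

Suppose $y\bar x\le\tau x\bar y$ and $x\bar y\le\tau y\bar x$.  Then some
admissible pair satisfies $ay\bar x=bx\bar y$.  For this pair, the right side
of \eqref{eq:range} is $(\sqrt{x\bar x}+2^{-p/2}\sqrt{y\bar y})^2$, and
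$R_1(x,\bar x)+R_3(y,\bar y)$ realizes it.

Otherwise, by symmetry between the two pairs of indices, assume
$y\bar x>\tau x\bar y$.  Put
\[
  \lambda:=\frac{\bar x+\tau\bar y/2}{x+y/2}>0,\qquad \xi:=\frac{\tau\bar y}\lambda .
\]
Then $\bar x-\lambda x=\lambda(y-\xi)/2$, and this number is positive by our
assumption.  The sum
\[
  R_1(x,\lambda x)+R_2\bigl(y-\xi,\lambda(y-\xi)/2\bigr)+R_3(\xi,\bar y)
\]
has the prescribed $x,y,\bar x,\bar y$, and has $z=\sqrt\lambda\,(x+y/2)$.
This gives equality in \eqref{eq:range} at $(a,b)=(1,\tau)$.
\end{proof}

\begin{rmk}[What is not determined]\label{rem:open}
We do not describe all four-block compressions, and Theorem~\ref{thm:main}
gives the four sides equal weight.  In particular, we do not know whether every
quadruple in $(\pp_n,D_p)$ embeds in Euclidean space with distortion
$(2-2^{1-p/2})^{-1/2}$, the amount required by Example~\ref{ex:mub} with
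$\lambda=1$.
\end{rmk}

\section{Many points}\label{sec:many}

\subsection{The two-sample variance inequality}
Let $A,A'$ be independent with law $\mu$, and put $\bar A:=\E A$.  By
\eqref{eq:def}, $V(\mu)=\E\tr A^p-\E\Phi_p(A,A')$.

\begin{lemma}[A Jensen gap]\label{lem:jensen}
For $1\le p\le2$, we have $\E\tr A^p-\tr\bar A^p\ge(p-1)V(\mu)$.
\end{lemma}

\begin{proof}
Let $F(z):=\E A^{pz}$ for $\frac12\le\real z\le1$.  On $\real z=1$, the
triangle inequality gives $\pn{F(z)}{1}\le\E\tr A^p$.  On $\real z=\frac12$,
expand $A$ and $A'$ in their spectral projections.  A product of two
projections has nonnegative trace, so, using \eqref{eq:alt},
\[
  \pn{F(z)}{2}^2=\E\tr A^{p\bar z}(A')^{pz}\le\E\tr A^t(A')^t\le\E\Phi_p(A,A').
\]
Since $F(1/p)=\bar A$, inequality \eqref{eq:three-lines} with $\theta=2/p-1$
yields
\[
  \tr\bar A^p\le(\E\tr A^p)^{2-p}\bigl(\E\Phi_p(A,A')\bigr)^{p-1}
  \le(2-p)\,\E\tr A^p+(p-1)\,\E\Phi_p(A,A').\qedhere
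\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:two-sample}}]
For fixed $B\in\pp_n$, the function $\Phi_p(A,B)=\tr(B^{1/2}AB^{1/2})^t$ is
concave in $A$.  Hence
\[
  \E D_p(A,B)^2\ge\E\tr A^p-\tr\bar A^p+D_p(\bar A,B)^2 .
\]
Integrating against $\nu$ and applying Lemma~\ref{lem:jensen} and
\eqref{eq:variance} proves \eqref{eq:two-sample}.

For optimality, let $(e_i)$ and $(f_j)$ be the standard and Fourier bases of
$\mathbb C^n$, $n\ge2$, so that $|e_i^*f_j|^2=1/n$.  Put $q:=1-1/n$ and
$\lambda:=nq^t$.  Let $\mu$ be uniform on the projections $I-e_ie_i^*$, and let
$\nu$ be uniform on the matrices $\lambda^{2/p}f_jf_j^*$.  Then $V(\mu)=q$ and
$V(\nu)=q\lambda^2$, while every squared cross distance equals
$nq+\lambda^2-2\lambda q^t$.  Therefore
\[
  \frac{\iint D_p^2\,d\mu\,d\nu-V(\nu)}{V(\mu)}
  =n\Bigl(1-\bigl(1-\tfrac1n\bigr)^{p-1}\Bigr),
\]
which tends to $p-1$ as $n\to\infty$.
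\end{proof}

\subsection{The least eigenvalue}
When the number of blocks is unrestricted, unbiased bases in higher dimension
show that the bound coming from \eqref{eq:alt} cannot be improved at $p=1$.

\begin{prop}[Any number of blocks]\label{prop:many}
For $1\le p\le2$, let $\gamma_p$ be the least constant such that
$\lambda_{\min}(h)\ge-\gamma_p\tr h$ for compressions $h$ of every order.  Then
\[
  \tfrac12\max_{d\in\mathbb N}\bigl(d^{-t}-d^{-1}\bigr)
  \le\gamma_p\le\tfrac12\max_{0\le x\le1}(x^t-x).
\]
In particular, $\gamma_1=1/8$.
\end{prop}

\begin{proof}
Write $h_{ij}=\Phi_p(A_i,A_j)$, $\rho_i:=h_{ii}^{1/2}$ and
$\kappa:=\max_{0\le x\le1}(x^t-x)$.  The matrix $g_{ij}:=\tr A_i^tA_j^t$ is
positive semidefinite, and \eqref{eq:alt} gives
$0\le h_{ij}-g_{ij}\le\kappa\rho_i\rho_j$.  For a real unit vector $c$, let
$S_+$ and $S_-$ be the sums of $|c_i|\rho_i$ over its positive and its negative
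entries.  Then
\[
  c^{\mathsf T}hc\ge-2\kappa S_+S_-\ge-\tfrac\kappa2(S_++S_-)^2\ge-\tfrac\kappa2\tr h .
\]

For the lower bound on $\gamma_p$, draw $k$ vectors from the standard basis of
$\mathbb C^d$ and $k$ from the Fourier basis, uniformly and independently.  The
expected compression of their Gram matrix is again a compression, by convexity.
It has unit diagonal, entries $1/d$ within each group, and entries $d^{-t}$
between the groups.  Its trace is $2k$, and $1+(k-1)/d-kd^{-t}$ is one of its
eigenvalues.  Let $k\to\infty$.  At $p=1$, the choices $d=4$ and $x=1/4$ make
both bounds equal to $1/8$.
\end{proof}

\section*{AI usage}
An AI system (Claude, by Anthropic) found the proofs and wrote this paper.  No
step relies on numerical computation.

\begin{thebibliography}{99}

\bibitem[Araki(1990)]{araki}
H.~Araki. On an inequality of Lieb and Thirring.
\emph{Lett. Math. Phys.} 19:167--170, 1990.

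\bibitem[Audenaert(2006)]{aud}
K.~M.~R. Audenaert. A norm compression inequality for block partitioned
positive semidefinite matrices. \emph{Linear Algebra Appl.} 413:155--176, 2006.

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Drury(2014)]{drury}
S.~W. Drury. Positive semidefiniteness of a $3\times3$ matrix related to
partitioning. \emph{Linear Algebra Appl.} 446:369--376, 2014.

\bibitem[Fannes et~al.(2012)]{fmrz}
M.~Fannes, F.~de~Melo, W.~Roga, and K.~\.Zyczkowski. Matrices of fidelities for
ensembles of quantum states and the Holevo quantity.
\emph{Quantum Inf. Comput.} 12:472--489, 2012.

\bibitem[Iten et~al.(2017)]{irs}
R.~Iten, J.~M. Renes, and D.~Sutter. Pretty good measures in quantum
information theory. \emph{IEEE Trans. Inform. Theory} 63:1270--1279, 2017.
Numbering as in arXiv:1608.08229.

\bibitem[Lin and van den Driessche(2014)]{lvd}
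M.~Lin and P.~van~den Driessche. Positive semidefinite $3\times3$ block
matrices. \emph{Electron. J. Linear Algebra} 27:827--836, 2014.

\bibitem[Pisier(1998)]{pisier}
G.~Pisier. Non-commutative vector valued $L_p$-spaces and completely
$p$-summing maps. \emph{Ast\'erisque} 247, 1998.

\bibitem[Simon(2005)]{simon}
B.~Simon. \emph{Trace Ideals and Their Applications}, second edition.
American Mathematical Society, 2005.

\bibitem[Sra(2026)]{sra}
S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block matrices (with
application to $p$-Bures--Wasserstein barycenters). arXiv:2610.15889, 2026.

\bibitem[Vuong and Osaka(2026)]{vo}
T.~D. Vuong and H.~Osaka. Three-point trace positivity: Schatten norm
compression and interpolating metrics. arXiv:2610.11021, 2026.

\end{thebibliography}
\end{document}
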